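# Exact L₂ Stability Margins of Hybrid BP/RTRL Training of Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A Recurrent Neural Network (RNN) with output feedback can be trained online along two standard directions. Static Back Propagation (BP) treats the delayed outputs as external data, while Real Time Recurrent Learning (RTRL) also differentiates through them. The Robust Adaptive Gradient Descent (RAGD) algorithm of Y. Wu, X. Yang and Q. Song [1] switches between the two. It includes the recurrent part of the gradient only when that part has a nonnegative inner product with the static part.

The switch is intended as a safeguard, which suggests a question. *Is the hybrid at least as stable as the less stable of its two ingredients? If not, exactly how much stability does switching cost?*

The two ingredients have been studied separately. In [2], M. Rupp and A. Sayed used the small gain theorem to obtain robust step sizes for perceptrons and output feedback networks. In [3], W. Sethares et al. proved local convergence of filtered-regressor algorithms by averaging and passivity. For RTRL, P.-Y. Massé and Y. Ollivier proved local convergence [4], and S. Lam et al. proved convergence to a stationary point under ergodic data [5]. In [6], M. Hardt et al. obtained global convergence for linear time-invariant systems from a positive-real condition. They noted that the bound $1/\sqrt2$ on the $\ell_1$ norm of the feedback coefficients suffices.

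As for the switch, Y. Du et al. [7] used the same sign test for auxiliary losses, with a descent guarantee when the reference direction is the true gradient. The reference direction of the RAGD is not the true gradient. It is classical that switching can destroy stability [8], but we know of no exact margin for a switched learning rule of this kind. The unconditional guarantee stated in [1] rests on an invalid step, which is identified in Section 4.2.

This work answers the question for the output layer. Let $p$ bound the feedback gain of the plant and $q$ that of the trained network, with $0\le p\le q<1$, and put

$$\Delta(p,q)=\min_{0\le\omega\le\pi/2}\Big\{\sqrt{1-p^2}\,(1-q^2\sin^2\omega)-q\cos\omega-pq^2\sin\omega\cos\omega\Big\}.\tag{1}$$

For small learning rates, the regions of global $L_2$ stability are as follows.

| Training rule | Stable when | Limit on $q$ if $p=q$ | Limit on $q$ if $p=0$ |
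|---|---|---|---|
| BP | always | $1$ | $1$ |
| Normalized RTRL (N-RTRL) | $p^2+q^2<1$ | $1/\sqrt2\approx0.707$ | $1$ |
| Hybrid | $\Delta(p,q)>0$ | $\approx0.647$ | $\sqrt3/2$ |

The guarantees hold for every width, order, input and admissible initial weight. The first row is of a familiar kind [2] and is included for comparison. The other two rows are sharp. Beyond each boundary there is a tanh network with periodic, noise-free data whose error does not tend to zero, for an open set of initial weights and all small learning rates.

Thus the hybrid can fail on a problem that both of its ingredients solve. No other on/off test on the angle between the two parts of the gradient does better: each has exactly the margin of an adversarial switch. However, a one-line change in the stored sensitivity restores the margin of the N-RTRL.

Section 2 defines the network and the algorithms. Section 3 proves the stability theorem and its converse. Section 4 works out three cases in closed form, and Section 5 concludes.

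## 2. Hybrid learning algorithm

Consider an RNN with a vector input $u(k)$, one output, $m$ hidden neurons and $n$ delays. The activation $\phi$ is continuously differentiable with $|\phi|,|\phi'|\le1$. The hidden weights $U$ and $W$ are fixed. For a scalar sequence $y$, taken to be zero for $k\le0$, write

$$\Phi(k,y)=\phi\big(Uu(k)+W[y(k-1),\dots,y(k-n)]^T\big)\in R^m .$$

The plant output, the network output and the modeling error are

$$d(k)=V^*\cdot\Phi(k,d),\qquad \hat y(k)=\hat V(k)\cdot\Phi(k),\qquad e(k)=d(k)-\hat y(k)+\varepsilon(k),\tag{2}$$

where $\Phi(k)=\Phi(k,\hat y)$ and $|\varepsilon(k)|\le\varepsilon_{max}$. As in [1], let $\tilde V(k)=\hat V(k)-V^*$ and $e^v(k)=\tilde V(k)\cdot\Phi(k)$.

The weights are kept in a compact convex set $\Omega$ containing $V^*$. All outputs are then bounded by $y_{max}=\max_{V\in\Omega}\|V\|_1$.

Call a matrix *$n$-banded* if it vanishes outside its first $n$ subdiagonals. Its operator norm is at most $n$ times its largest absolute entry. The matrix

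$$J(V,y)=\big[\partial(V\cdot\Phi(k,y))/\partial y(j)\big]_{k,j\ge1}$$

is $n$-banded and linear in $V$. Define the *feedback gain*

$$\gamma(V)=\sup\{\|J(V,y)\| : |y(k)|\le y_{max}\text{ for all }k\}.$$

This is the incremental $L_2$ gain of the feedback path along the given input. It is a seminorm, and $\gamma(V)\le\sum_{i,j}|V_i||W_{ij}|$ for every input. We speak of a *$(p,q)$-problem* when

$$\gamma(V^*)\le p,\qquad\gamma(V)\le q\ \text{ for all }V\in\Omega,\qquad0\le p\le q<1.\tag{3}$$

The training rule is

$$\hat V(k+1)=\Pi_\Omega\Big[\hat V(k)+\frac{e(k)}{\rho(k)}\,g(k)\Big],\qquad g(k)=\Phi(k)+\beta(k)A(k),\tag{4}$$

where $\Pi_\Omega$ is the Euclidean projection and the other quantities are as follows.

**(a) Recurrent gradient $A(k)$.** Let $Q$ be the matrix whose $k$th row is the $k$th row of $J(\hat V(k),\hat y)$. The RTRL recursion is

$$A(k)=\sum_{j<k}Q_{kj}\psi(j),\qquad\psi(k)=\Phi(k)+A(k).\tag{5}$$

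**(b) Hybrid learning rate $\beta(k)\in[0,1]$.** The choice $\beta\equiv0$ is BP, and $\beta\equiv1$ is the N-RTRL. An *angle gate* is a rule

$$\beta(k)=\chi\big(\angle(\Phi(k),A(k))\big),$$

where $\chi:[0,\pi]\to[0,1]$ equals $0$ on some nonempty open interval $\Theta_0$ and $1$ on another, $\Theta_1$. If either vector vanishes, $\beta(k)$ is arbitrary. The RAGD uses an angle gate, since its test quantity is

$$\Phi^T(\delta I+\Phi\Phi^T)^{-1}A=\frac{\Phi\cdot A}{\delta+\|\Phi\|^2}.$$

**(c) Normalization factor $\rho(k)$.** For $0\le\nu<1$ and $\bar\rho>0$,

$$\rho(k)=\nu\rho(k-1)+\max\{\bar\rho,\|g(k)\|^2\},\qquad\rho(0)=1/\eta,\qquad\eta=(1-\nu)/\bar\rho.\tag{6}$$

Then $1/\rho(k)\le\eta$ for all $k$, so we call $\eta$ the learning rate.

**(d) Reset hybrid.** This variant stores $\psi(k)=g(k)$ in place of the second equation of (5).

**Remark 1** *Equations (4)–(6) are the output layer rule of [1], with its Jacobian propagated as in the N-RTRL. The dead zone rate is set to one, which is the case in which [1] asserts $L_2$ stability. The projection is added to maintain (3). It never acts in our counterexamples.*

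## 3. Robust stability analysis

We first solve a geometric problem about conic sectors. We then show that its answer is sufficient for stability of the training, and finally that every violation occurs in an actual network. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{2,N}$ is the $L_2$ norm over the first $N$ steps.

### 3.1 A switched sector inequality

**Lemma 1** *Let $0\le p,q<1$. Let $B$ be symmetric with $0\le B\le I$, and let $\xi,v,c\in R^N$ satisfy*

$$\|\xi-v\|\le p\|\xi\|,\qquad\|c\|\le q\|v+c\|.\tag{7}$$

*Then*

*i) $\langle\xi,v\rangle\ge(1-p)\|\xi\|^2$;*

*ii) $\langle\xi,v+c\rangle\ge(1-p)(\sqrt{1-p^2}-q)\|\xi\|^2$ if $p^2+q^2<1$;*

*iii) $\langle\xi,v+Bc\rangle\ge(1-p)\Delta(p,q)\|\xi\|^2$ if $\Delta(p,q)>0$.*

*Conversely, (7) has a solution in $R^2$ with $\|\xi\|=1$ and $\langle\xi,v+Bc\rangle<0$ in each of two cases: $p^2+q^2>1$ with $B=I$, and $\Delta(p,q)<0$ with $B=diag\{1,0\}$.*

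**Proof:** We may assume $\|\xi\|=1$. Part i) is immediate. Also $\|v\|\ge1-p$, and the angle $\theta$ between $v$ and $\xi$ is at most $\arcsin p$. Completing the square shows that the second condition of (7) is equivalent to

$$c=\frac{q^2v+q\|v\|x}{1-q^2}\quad\text{for some }\|x\|\le1.$$

Hence

$$\langle\xi,v+c\rangle\ge\frac{\|v\|}{1-q^2}(\cos\theta-q),\tag{8}$$

which gives ii).

Since $\|2B-I\|\le1$, the vector $B\xi$ lies in the ball with diameter $[0,\xi]$. The linear function $\langle\cdot,c\rangle$ attains its minimum over this ball at a boundary point. Such a point has the form $(\cos\omega)\zeta$, where $\zeta$ is a unit vector at angle $\omega\in[0,\pi/2]$ from $\xi$ (embed in $R^2$ if $N=1$). The angle between $\zeta$ and $v$ is at most $\omega+\theta$. Therefore

$$\begin{aligned}\langle\xi,v+Bc\rangle&\ge\frac{\|v\|}{1-q^2}\big[(1-q^2)\cos\theta+q^2\cos\omega\cos(\omega+\theta)-q\cos\omega\big]\\&=\frac{\|v\|}{1-q^2}\big[\cos\theta\,(1-q^2\sin^2\omega)-q\cos\omega-q^2\sin\theta\sin\omega\cos\omega\big].\end{aligned}\tag{9}$$

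The last bracket decreases in $\theta$, so it is at least $\Delta(p,q)$. This gives iii).

For the converse, let $\theta=\arcsin p$ and let $\omega$ attain the minimum in (1). Put

$$\xi=(\cos\omega,\sin\omega),\qquad v=\cos\theta\,(\cos(\omega+\theta),\sin(\omega+\theta)).$$

Then $\|\xi-v\|=p$. The choice $x=-\xi$ gives equality in (8). The choice $x=(-1,0)$ with $B=diag\{1,0\}$ gives equality in (9). ■

Taking $\omega=0$ in (1) shows that $\Delta(p,q)>0$ implies $p^2+q^2<1$.

### 3.2 Stability inside the margins

In this subsection, $C$ and the constants in $O(\cdot)$ depend only on $W$, $\Omega$, $\varepsilon_{max}$ and the gain bounds. In particular they do not depend on the input or on $\beta(k)$.

**Lemma 2** *In a $(p,q)$-problem, let $q<q'<1$. There are constants $\eta_0,\Gamma>0$ of this kind such that, for $\eta\le\eta_0$, with or without reset,*

$$\|Q\|\le q',\qquad\|\psi(k)\|,\|g(k)\|\le\Gamma,\qquad|\rho(k)-\rho(k-1)|\le\Gamma^2.$$

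*Moreover, the sequence $\rho(k)$ is bounded.*

**Proof:** We have $\rho(k)\ge\max\{1/\eta,\|g(k)\|^2\}$ and $|e(k)|\le2y_{max}+\varepsilon_{max}$. So each step moves the weights by at most $C\sqrt\eta$.

Any window of at most $\ell$ consecutive rows of $Q$ therefore differs from the same rows of $J(V,\hat y)$, for a single $V\in\Omega$, by a matrix of norm at most $C\ell\sqrt\eta$. For finitely supported $x$, with all sequences extended by zero to nonpositive times, this gives

$$\sum_{k=i}^{i+\ell-1}(Qx)(k)^2\le(q+C\ell\sqrt\eta)^2\sum_{j=i-n}^{i+\ell-1}x(j)^2 .$$

Summing over all integers $i$ yields

$$\|Q\|^2\le(q+C\ell\sqrt\eta)^2(1+n/\ell).$$

Choose $\ell$ large and then $\eta_0$ small.

By (5), $\psi=\sum_{j\ge0}Q^j\Phi$. For $j\ge1$, a row of $Q^j$ has at most $jn$ nonzero entries and Euclidean norm at most $q'^j$. Hence

$$\|\psi(k)\|\le\Gamma:=\sqrt m\Big(1+\sum_{j\ge1}\sqrt{jn}\,q'^j\Big).$$

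The vector $g(k)$ is a convex combination of $\Phi(k)$ and $\psi(k)$, so it obeys the same bound. With reset, the argument applies to $diag\{\beta(k)\}Q$ in place of $Q$.

Finally, induction shows that $(1-\nu)\rho(k-1)$ lies in $[\bar\rho,\max\{\bar\rho,\Gamma^2\}]$. So does $\max\{\bar\rho,\|g(k)\|^2\}$, and the difference of these two numbers is $\rho(k)-\rho(k-1)$. ■

**Theorem 1** *Suppose that a $(p,q)$-problem is trained in one of the following ways:*

*i) by BP;*

*ii) by the N-RTRL, or by the reset hybrid with any sequence $\beta(k)\in[0,1]$, where $p^2+q^2<1$;*

*iii) by the hybrid with any sequence $\beta(k)\in[0,1]$, where $\Delta(p,q)>0$.*

*Then there are $\eta_0,C>0$ such that, for all $\eta\le\eta_0$, $\hat V(1)\in\Omega$ and $N$,*

$$\Big\|\frac{e}{\sqrt\rho}\Big\|_{2,N}+\Big\|\frac{e^v}{\sqrt\rho}\Big\|_{2,N}\le C\Big(\|\tilde V(1)\|+\Big\|\frac{\varepsilon}{\sqrt\rho}\Big\|_{2,N}\Big).\tag{10}$$

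*In particular, $e,e^v\in L_2$ whenever $\varepsilon\in L_2$.*

**Proof:** The reset hybrid is the N-RTRL with $Q$ replaced by $diag\{\beta(k)\}Q$. We use only the norm and band structure of $Q$, so this variant needs no separate treatment.

Choose $p'\in(p,1)$ and $q'\in(q,1)$ that still satisfy the relevant strict inequality. Define

$$\xi=\hat y-d,\quad v=e^v,\quad z(k)=\tilde V(k)\cdot\psi(k),\quad h(k)=\tilde V(k)\cdot g(k),\quad B=diag\{\beta(k)\}.$$

By (2), $\xi(k)-v(k)=V^*\cdot(\Phi(k,\hat y)-\Phi(k,d))$. Together with (4) and (5), this gives

$$\xi-v=P\xi,\qquad z=v+Qz+r,\qquad h=v+B(z-v),\tag{11}$$

where

$$P=\int_0^1J(V^*,d+s\xi)\,ds,\qquad r(k)=\sum_{j<k}Q_{kj}\,(\hat V(k)-\hat V(j))\cdot\psi(j).$$

Here $\|P\|\le p$, and Lemma 2 gives $|r(k)|\le C\eta\sum_{j=k-n}^{k-1}|e(j)|$.

Truncate to $N$ steps, and let a bar on a signal denote division by $\sqrt{\rho(k)}$. The barred signals satisfy (11) with matrices $\bar P,\bar Q$ whose entries are those of $P,Q$ multiplied by $\sqrt{\rho(j)/\rho(k)}$. On the band this factor is $1+O(\eta)$. Applying Lemma 2 with $(q+q')/2$, we obtain for small $\eta$

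$$\|\bar P\|\le p',\qquad\|\bar Q\|\le q',\qquad\|\bar r\|\le C\eta\|\bar e\|.$$

Put $c=\bar Q(I-\bar Q)^{-1}\bar v$. Then $c=\bar Q(\bar v+c)$, so $(\bar\xi,\bar v,c)$ satisfies (7) with $p',q'$. Also

$$\bar h=\bar v+Bc+B(I-\bar Q)^{-1}\bar r .$$

The corresponding part of Lemma 1 provides $\delta_0>0$ with

$$\langle\bar\xi,\bar h\rangle\ge\delta_0\|\bar\xi\|^2-C\eta\|\bar\xi\|\|\bar e\|,\qquad\|\bar h\|\le C\|\bar\xi\|+C\eta\|\bar e\|.\tag{12}$$

The projection does not increase the distance to $V^*$. Squaring (4) and summing therefore gives

$$0\le\|\tilde V(N+1)\|^2\le\|\tilde V(1)\|^2+2\langle\bar e,\bar h\rangle+\eta\Gamma^2\|\bar e\|^2 .$$

Substituting $\bar e=\bar\varepsilon-\bar\xi$ and (12), we find

$$(2\delta_0-C\eta)\|\bar\xi\|^2\le\|\tilde V(1)\|^2+C\|\bar\varepsilon\|\|\bar\xi\|+C\eta\|\bar\varepsilon\|^2 .$$

For small $\eta$ this bounds $\|\bar\xi\|$ by the right side of (10). Since $\|\bar v\|\le2\|\bar\xi\|$, (10) follows. The last assertion holds because $\rho$ is bounded above and away from zero. ■

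**Remark 2** *Stability does not come from alignment of $A(k)$ with $\Phi(k)$. It comes from (11), which shows that $\tilde V(k)\cdot A(k)$ is a filtered version of past output errors, up to a term of order $\eta$.*

### 3.3 Instability outside the margins

We first make the planar example of Lemma 1 causal.

**Lemma 3** *Suppose that $p^2+q^2>1$, respectively $\Delta(p,q)<0$. There are $T\ge2$, a vector $\xi\in R^T$ and 3-banded $T\times T$ matrices $P,Q$ such that*

$$\big\langle\xi,\,[I+BQ(I-Q)^{-1}](I-P)\xi\big\rangle<0\tag{13}$$

*with $B=I$, respectively with a diagonal 0–1 matrix $B$. Moreover $\|Q\|<q$, all $Q_{k,k-1}$ are nonzero, and either $\|P\|<p$ or $P=0$.*

**Proof:** Let $\xi^\circ,v^\circ,c^\circ,B^\circ$ be the planar example, and let $z^\circ=v^\circ+c^\circ$, which is nonzero. The matrices

$$P^\circ=(\xi^\circ-v^\circ)\xi^{\circ T},\qquad Q^\circ=c^\circ z^{\circ T}/\|z^\circ\|^2$$

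have norms at most $p$ and $q$.

Let $S$ be the $M\times M$ lower shift. Put $P=S\otimes P^\circ$, $Q=S\otimes Q^\circ$ and $B=I\otimes B^\circ$, and let $\xi$ consist of $M$ copies of $\xi^\circ$. Every block of $(I-P)\xi$ after the first equals $v^\circ$. The $j$th block of $(I-Q)^{-1}(I-P)\xi$ is $z^\circ+(Q^\circ)^{j-1}(\xi^\circ-z^\circ)$. So the left side of (13) equals

$$M\langle\xi^\circ,v^\circ+B^\circ c^\circ\rangle+O(1),$$

which is negative for large $M$.

Both hypotheses force $q>0$. As (13) is strict, we may shrink $P$ and $Q$ slightly and then perturb the first subdiagonal of $Q$. ■

**Theorem 2** *Let $0\le p\le q<1$, and suppose that either*

*i) $p^2+q^2>1$, and the algorithm is the N-RTRL or the reset hybrid with an angle gate; or*

*ii) $\Delta(p,q)<0$, and the algorithm is the hybrid with an angle gate.*

*Then there are a $(p,q)$-problem with $\phi=\tanh$, $n=3$, periodic input and $\varepsilon\equiv0$, a set $Z\subset\Omega$ with nonempty interior, and $\eta_0>0$ with the following property. For all $\eta\le\eta_0$ and $\hat V(1)\in Z$, the projection never acts, and $|e(k)|,|e^v(k)|\ge1/2$ at least once in every period.*

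**Proof:** Take $T,\xi,P,Q,B$ from Lemma 3. For the N-RTRL set $\Theta_1=(0,\pi)$. The input will consist of three kinds of episodes. The first pushes the weights away from $V^*$ along a line, the second stops them, and the third holds them near the line.

*Step 1: the network.* Let $U=I$, so that the input gives each neuron its own bias. With integers $K$ and $L\ge16$ to be chosen, the neurons and two weight vectors $V^\dagger,V^*$ are as follows. Matrix entries with column index below one are zero.

| Neuron | Feedback weights | $V^\dagger$ | $V^*$ |
|---|---|---|---|
| $a_0$ | $(L,0,0)$ | $q/(2L)$ | $0$ |
| $a_1$ | none | $3T$ | $0$ |
| $b_1$ | none | $0$ | $T$ |
| $a_k$, $2\le k\le T$ | $(Q_{k,k-1},Q_{k,k-2},Q_{k,k-3})$ | $1$ | $0$ |
| $b_k$, $2\le k\le T$ | $(P_{k,k-1},P_{k,k-2},P_{k,k-3})$ | $0$ | $1$ |
| $K$ groups of $T$ steering neurons | none | $0$ | $0$ |

Write $w=V^\dagger-V^*$ and $V_t=V^*+tw$.

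Until Step 6 we allow biases $\pm\infty$. They *saturate* a neuron, giving output $\pm1$ and derivative zero. A neuron without feedback can then be assigned any output in $[-1,1]$.

A time step *with drive $s$*, where $|s|\le1$, is set up as follows. Among $a_0$ and $a_k,b_k$ ($k\ge2$), those not declared active are saturated at $+1$. The outputs of $a_1,b_1$ are chosen so that, together with the saturated neurons, they contribute $s$ to $V^\dagger\cdot\Phi$ and $0$ to $V^*\cdot\Phi$. This is possible because the saturated neurons contribute at most $T$ to each.

In the episodes below, no active neuron reads an output from before its episode. Thus, with the weights frozen at $V$, the sum $\sum_k(\hat y(k)-d(k))g(k)$ over an episode depends only on $V$. We call it the *field* of the episode.

*Step 2: the main episode.* It has $T$ steps, with drives

$$s(k)=\sigma\xi(k)-\tanh(\sigma(Q\xi)(k)).$$

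At step $k\ge2$, the neurons $a_k,b_k$ are active with zero bias. Then $d\equiv0$. At $V_t$,

$$\hat y=t\,[s+\tanh(Q\hat y)]+(1-t)\tanh(P\hat y),\qquad w\cdot\Phi=s+\tanh(Q\hat y)-\tanh(P\hat y).$$

Let $G_1$ be the field computed with $\beta(k)=B_{kk}$, and let $F_1(t)=w\cdot G_1(V_t)$. This function is continuous and does not depend on $L$ or on the steering neurons.

At $t=1$ we have $\hat y=\sigma\xi$ and $w\cdot\Phi=\sigma(I-P)\xi+O(\sigma^3)$. The matrix in (5) is

$$Q_\sigma=diag\{\tanh'(\sigma Q\xi)\}Q=Q+O(\sigma^2).$$

Hence $F_1(1)$ is $\sigma^2$ times the left side of (13), plus $O(\sigma^4)$. Fix $\sigma>0$ so small that $|s(k)|\le1$ and $F_1(1)=-f<0$.

We now make the angle gate produce the pattern $B$. At step $k$, every steering group outputs the same unit vector $x(k)\in R^T$. At $t=1$, the part of $A(k)$ belonging to one group is

$$X(k)=\sum_{j<k}H_{kj}x(j),\qquad H=Q_\sigma(I-Q_\sigma)^{-1},\qquad H_{k,k-1}\ne0.$$

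Let $\iota_1,\dots,\iota_T$ be the standard basis, choose $\theta_k\in\Theta_{B_{kk}}\cap(0,\pi)$, and define

$$x(1)=\iota_1,\qquad x(k)=\cos\theta_k\,\frac{X(k)}{\|X(k)\|}+\sin\theta_k\,\iota_k .$$

Inductively, $x(1),\dots,x(k-1)$ form a basis of the span of $\iota_1,\dots,\iota_{k-1}$. So $X(k)\ne0$ and $\angle(x(k),X(k))=\theta_k$.

By continuity there is $t_0<1$ such that, for $t\in[t_0,1]$, the vector $X(k)$ stays away from zero and this angle stays in a compact subset of $\Theta_{B_{kk}}$. The other $2T+1$ coordinates of $\Phi(k)$ and $A(k)$ are bounded independently of $K$ and $L$. For large $K$, therefore, $\angle(\Phi(k),A(k))\in\Theta_{B_{kk}}$ for all $k\ge2$, $t\in[t_0,1]$ and $L$. At $k=1$ the gate is irrelevant, since $A(1)=0$.

*Step 3: the barrier episode.* It has two steps, both with drive $1$. In the second, $a_0$ is active with bias $-L$. Again $d\equiv0$. At $V_t$, put

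$$\tau=L(t-1),\qquad\mu=1+\frac{q}{2L}\tanh\tau.$$

Then $w\cdot\Phi(1)=1$, $w\cdot\Phi(2)=\mu$, and

$$\hat y(1)=t,\qquad\hat y(2)=t\mu,\qquad A(2)=\tfrac12tq\tanh'(\tau)\,\Phi(1).$$

Let the steering outputs at the two steps be unit vectors whose angle lies in $\Theta_1$. For large $K$, the gate is then on at the second step for all $t>0$ and all $L$. Fix $K$ large enough for this and for Step 2. In case i), the gate is now on whenever $A(k)\ne0$, so resetting changes nothing.

The field $G_2$ of this episode satisfies

$$F_2(t):=w\cdot G_2(V_t)=t+t\mu\big(\mu+\tfrac12tq\tanh'\tau\big).$$

Thus $F_2(1)=2+q/2$. For $t_1=1-L^{-1/2}$, we have $F_2(t_1)\to2$ and $F_1(t_1)\to-f$ as $L\to\infty$. Choose positive integers $N_1,N_2$ with

$$2<N_1f/N_2<2+q/2.$$

Then fix $L$ so large that $t_1\ge t_0$ and

$$N_1F_1(t_1)+N_2F_2(t_1)<0<N_1F_1(1)+N_2F_2(1).\tag{14}$$

*Step 4: the confining episode.* It has $m-1$ steps. At each step, all neurons except $a_1$ are saturated, using $m-1$ linearly independent sign patterns in turn. The output of $a_1$ is chosen to make $w\cdot\Phi=0$. This is possible because the other entries of $w$ have total modulus below $3T$.

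The resulting vectors $\Phi^1,\dots,\Phi^{m-1}$ form a basis of $w^\perp$, and $A=0$ throughout. For $V_\perp\perp w$ the field is

$$G_3(V_t+V_\perp)=\sum_i(V_\perp\cdot\Phi^i)\Phi^i.$$

Hence, for some $\lambda>0$,

$$w\cdot G_3=0,\qquad V_\perp\cdot G_3\ge\lambda\|V_\perp\|^2.\tag{15}$$

*Step 5: the sets $\Omega$ and $Z$.* One period consists of $N_1$ main, $N_2$ barrier and $N_3$ confining episodes. Its field is $G=N_1G_1+N_2G_2+N_3G_3$.

For every real sequence $y$, the matrix $J(V,y)$ is block diagonal by episodes. A nonzero block of $J(V^\dagger,y)$ is either $DQ$, with $D$ diagonal and $0\le D\le I$, or has a single entry of size at most $q/2$. The nonzero blocks of $J(V^*,y)$ have the form $DP$. So the gain is at most $\|P\|$ at $V^*$, and by convexity it is below $q$ on the segment $[V^*,V^\dagger]$. Let $\Omega$ be a compact convex neighborhood of this segment on which the gain is still below $q$. It can be chosen independently of $N_3$.

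Define the cylinder

$$Z=\{V_t+V_\perp:\ t_1\le t\le1,\ V_\perp\perp w,\ \|V_\perp\|\le r_0\}.$$

For small $r_0>0$, independently of $N_3$, the following hold:

- $Z$ lies in the interior of $\Omega$.
- Throughout $Z$, the vectors $A(k)$ steered in Steps 2 and 3 are nonzero and their angles remain in the prescribed open intervals. So $G$ is the actual field and is continuous on $Z$.
- At the first barrier step, $\hat y-d=(V-V^*)\cdot\Phi>2/3$, since $t_1\ge3/4$.
- By (14) and (15), the first two inequalities below hold.

$$w\cdot G<0\ \text{ if }t=t_1,\qquad w\cdot G>0\ \text{ if }t=1,\qquad V_\perp\cdot G>0\ \text{ if }\|V_\perp\|=r_0.\tag{16}$$

By (15), the third holds once $N_3$ is large. Thus $-G$ points strictly into $Z$ along its whole boundary.

*Step 6: finite inputs and moving weights.* Replace the biases $\pm\infty$ by $\pm\Lambda$. For outputs bounded by $y_{max}$, this changes the neuron outputs and the entries of $J$ by $o(1)$, uniformly, as $\Lambda\to\infty$. Since $J$ is banded, (3) holds for large $\Lambda$. If $P=0$, the plant uses no neuron with feedback, and $\gamma(V^*)=0$ exactly.

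Lemma 2 now applies with constants independent of $\Lambda$. Suppose a period starts at time $k_0$ with weights $V\in Z$. During the period the weights move by $O(\eta)$, so the projection does not act. The factor $\rho$ changes by a ratio $1+O(\eta)$.

Earlier outputs and sensitivities are bounded by $y_{max}$ and $\Gamma$, and they enter an episode only through nearly saturated neurons. Induction over the finitely many steps of the period therefore shows that $\Phi,A,\psi,g,\hat y,d$ differ from their frozen values by $o(1)$ as $\Lambda\to\infty$ and $\eta\to0$. This is uniform in $V\in Z$ and in the past. In the induction, the gate takes its prescribed value at the steered steps, because the angle intervals are open. At all other steps it multiplies a vector $A(k)=o(1)$.

Consequently the next period starts at

$$V'=V-\frac{G(V)+o(1)}{\rho(k_0)} .$$

By compactness, each inequality of (16) holds with a fixed margin near its face of $Z$. A point near a face is therefore moved away from that face. For the lateral face this follows from

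$$\|V'_\perp\|^2=\|V_\perp\|^2-\frac{2V_\perp\cdot G+o(1)}{\rho(k_0)} .$$

A point that is not near a face cannot reach it in a move of size $O(\eta)$.

Fix $\Lambda$ large and $\eta_0$ small. Then $V'\in Z$, so every period starts in $Z$. At the first barrier step of each period, $|e|$ and $|e^v|$ exceed $2/3-o(1)\ge1/2$. ■

**Remark 3** *The steering neurons have weight zero on the line $V_t$. They control the angle between $\Phi(k)$ and $A(k)$ without affecting the components along $\tilde V$, which decide stability. This is why no angle gate has a larger margin than an arbitrary switching sequence.*

## 4. Case studies

### 4.1 A common gain bound

Suppose only that the plant and the network both have gain at most $\kappa$, so that $p=q=\kappa$.

**Corollary 1** *Let $\kappa_H\approx0.6470$ be the positive root of*

$$\kappa^6-4\kappa^4+23\kappa^2-9=0.$$

*For $\kappa<\kappa_H$, every hybrid is $L_2$-stable at small learning rates. For $\kappa_H<\kappa<1/\sqrt2$ and any angle gate, there is a single noise-free problem with the following property. At all small learning rates, BP and the N-RTRL give $e\in L_2$ from every initial weight in $\Omega$, while the hybrid gives $e(k)\not\to0$ from an open set of initial weights.*

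**Proof:** By Theorems 1 and 2, it suffices to locate the sign change of $\Delta(\kappa,\kappa)$. Let $f_\kappa(\omega)$ be the expression minimized in (1). It is strictly decreasing in $\kappa$, and $f_0\equiv1$. At $\kappa=1/\sqrt2$ we have $f_\kappa(0)=0$ and $f_\kappa'(0)<0$. So $\Delta(\kappa,\kappa)$ has a unique zero, which lies in $(0,1/\sqrt2)$.

At that value of $\kappa$, the function $f_\kappa$ is positive at both endpoints and hence has an interior double zero. With $s=\tan(\omega/2)$ and $\kappa'=\sqrt{1-\kappa^2}$,

$$(1+s^2)^2f_\kappa=(\kappa'+\kappa)s^4+2\kappa^3s^3+\kappa'(2-4\kappa^2)s^2-2\kappa^3s+(\kappa'-\kappa).$$

With $x=\kappa^2$, the discriminant of this quartic is

$$\tfrac{256}{27}(1-x)^3\big[(x^2-7x+4)^3-(x^3+3x^2+21x-8)^2\big]=-256x^2(1-x)^3(x^3-4x^2+23x-9).$$

It must vanish. The last factor is strictly increasing, and its only real root is $x\approx0.41859$. ■

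### 4.2 A plant without feedback

For $p=0$, BP and the N-RTRL are stable for every $q<1$. For $q\ge1/2$, however,

$$\Delta(0,q)=\min_{0\le s\le1}\{1-q^2+q^2s^2-qs\}=\tfrac34-q^2 .$$

So the hybrid can fail as soon as $q>\sqrt3/2$, even when the plant is a static map.

In this example the hidden weights are ideal, and the equivalent disturbance $\tilde\varepsilon^v$ of [1] is identically zero. The dead zone therefore has width zero. Since the projection never acts, the trajectory is that of the output layer RAGD with the Jacobian (5). Nevertheless $e^v\notin L_2$. Moreover, starting from $V_{t_1}$, the norm $\|\tilde V\|$ increases over the first period.

Both conclusions of Theorem 3 of [1] thus fail for networks with vector input, although the argument given there does not use the input dimension. The invalid step is the passage from (26) to (28) in [1]. It replaces $A$ by $\Phi\Phi^T(\delta I+\Phi\Phi^T)^{-1}A$, which is a multiple of $\Phi$, and so discards the component of $A$ orthogonal to $\Phi$.

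### 4.3 The error surface

Let $\hat y_V$ be the output with constant weights $V$, and let $E(V)=\frac12\|\hat y_V-d\|_{2,N}^2$.

**Corollary 2** *In a $(p,q)$-problem with $p^2+q^2<1$,*

$$\nabla E(V)\cdot(V-V^*)\ge2(1-p)\big(\sqrt{1-p^2}-q\big)E(V)\qquad\text{for all }V\in\Omega.\tag{17}$$

*Hence every local minimum of $E$ on $\Omega$ has zero error. If $p^2+q^2>1$, some $(p,q)$-problem has an interior local minimum with positive error.*

**Proof:** With constant weights, $\psi(k)=\nabla\hat y_V(k)$ and $r=0$ in (11). The left side of (17) is then $\langle\xi,z\rangle$, and Lemma 1 ii) applies with $c=Qz$. If $E(V)>0$, moving toward $V^*$ strictly decreases $E$.

For the converse, take the N-RTRL example of Theorem 2, with $N$ equal to one period. Then $\nabla E=G+o(1)$ on $Z$ as $\Lambda\to\infty$. By (16), the minimum of $E$ over $Z$ is attained in the interior. The first barrier step gives $E\ge1/8$ there. ■

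Inequality (17) is weak quasi-convexity in the sense of [6]. For $p=q$, it extends the constant $1/\sqrt2$ from linear time-invariant systems to nonlinear networks with arbitrary inputs. The converse shows that the constant is optimal for this class.

## 5. Conclusions

Switching between BP and the N-RTRL has an exact cost. For output layer training it shrinks the region of guaranteed $L_2$ stability from $p^2+q^2<1$ to $\Delta(p,q)>0$, whichever angle gate is used. Under a common gain bound, the margin falls from $0.707$ to $0.647$. Storing the gated direction in place of the full sensitivity removes this loss without extra computation.

The results concern a fixed hidden layer and small learning rates. The converse uses vector inputs and three delays, so narrower architectures may have larger margins. The behavior exactly on the two boundary curves is not decided here.
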